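# Generalized Intersection Cuts with a margin: how many intersection points are needed

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized intersection cuts of Balas and Margot come from a convex set $S$ and a polyhedron $C$, formed by activating $k$ hyperplanes on a simplicial cone in $\mathbb R^n$. Their validity rests on up to order $n^{k+1}$ intersection points. Say that a cut has margin $\rho$ if the closed part of $C$ that it removes stays in the interior of $S$ when dilated by the factor $\rho$ about any of its own points. For fixed $k$ and $\rho>1$, and any integer $s>(k+1)/\rho$, we show that every such cut can be certified and generated from $O(n^s)$ points and rays chosen for that cut. If the margin is $k+1$ and the removed part is bounded, $n+k+1$ points suffice. The exponent $\lceil (k+1)/\rho\rceil$ is exact whenever $(k+1)/\rho$ is not an integer. For $k\ge2$, collections confined to the initial cone, as in partial hyperplane activation, may need order $n^k$ points at every margin. We also give a convex program that, for full-dimensional $C$, dominates every cut of margin $2k+2$ that removes a bounded part of $C$ and is most violated at the apex.

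## 1 Introduction

Let a mixed integer program be given as

$$\min\{cx : x\in P_I\},\qquad P_I:=\{x\in P: x_j\in\mathbb Z,\ j\in I\}, \tag{MIP}$$

where $P\subseteq\mathbb R^n$ is a polyhedron and $n\ge2$.

The intersection cut of Balas [1] has two ingredients: a simplicial cone $C_1\supseteq P$ with apex $v$, and a closed convex set $S$ having $v$, but no point of $P_I$, in its interior. Balas and Margot [5] tighten $C_1$ to a polyhedron $C$ by activating $k$ further hyperplanes. Their main result, Theorem 4 of [5], says that an inequality is valid if it cuts off $v$ and holds at all points where edges of $C$ meet $\operatorname{bd}S$. It also gives a condition under which the inequality dominates the standard cut.

The price is the number of points, which can be of order $n^{k+1}$. Kazachkov, Nadarajah, Balas and Margot [15] identified this growth as the obstacle to using the theorem. They introduced proper collections of points, for which the same validity statement holds, and built such collections of size $O(n^2k)$ by partial hyperplane activation. These can be weaker than the full collection, and to our knowledge no bound on the loss has been proved.

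When $S$ is a polyhedron with few facets, disjunctive programming [2] produces the cuts from a linear program of polynomial size. Balas and Kis [4] describe the correspondence, Conforti and Del Pia [9] bound the number of constraints of $P$ that are needed, and Balas and Kazachkov [3] work with one cone for each disjunctive term. These bounds and formulations grow with the number of facets of $S$. They give no small description for a ball, or for a cross-polytope of large dimension, although it is easy to intersect such a set with a ray.

We ask how many points are needed for an arbitrary convex $S$. The answer is governed by the margin $\rho\ge1$ of the cut, defined in section 2. Margin 1 is ordinary validity, up to a limit. For cuts that remove a bounded part of $C$ we obtain the following bounds, where $s$ is a positive integer.

| Margin | Points that suffice |
|---|---|
| $1$ (the setting of [5]) | $O(n^{k+1})$ for fixed $k$ |
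| $(1+\varepsilon)(k+1)/s$, with $s\le k+1$ | $O(n^s)$ for fixed $k$ and $\varepsilon>0$ |
| $1+k/\sqrt s$ | $\binom{n+k+s}{s}+1$ |
| $k+1$ | $n+k+1$ |

For $s\le k$, every fixed margin below $(k+1)/s$ requires $\Omega(n^{s+1})$ points in the worst case. Thus the thresholds are sharp, and no reduction in the exponent of [5] is possible without a margin. Unlike the collection of [5], ours depend on the cut. We count points, not arithmetic operations.

The proofs enclose the region cut off in a polytope with few vertices. The connection between such approximations and containment tests is known; see [10, section 5]. General approximation results, such as those of Barvinok [7], give dilation factors that grow with the dimension when the number of vertices is polynomial; see also the lower bounds of Huang and Rudelson [13]. Our factors do not depend on $n$.

Section 2 contains the main result, Theorem 3. Sections 3 and 4 construct the points that it uses. Section 5 gives a convex program that needs no candidate cut as input. Section 6 proves the lower bounds and compares our collections with those of partial activation.

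## 2 Valid cuts from small collections of points

We use the slacks of $C_1$ as coordinates. Then $v=0$, $C_1=\mathbb R^n_+$, and

$$P_I\subseteq C=\{x\ge0: Ax\le b\},\qquad b\ge0.$$

The matrix $A$ has $k\ge1$ rows $a^i$ and columns $A_j$, with entries of arbitrary sign. An inequality that cuts off $v$ can be written $\alpha x\ge1$. One inequality *dominates* another on $C$ if every point of $C$ satisfying the first satisfies the second.

Let $\psi(x):=\inf\{t>0:x\in tS\}$. This function is sublinear, $S=\{\psi\le1\}$, and $\operatorname{int}S=\{\psi<1\}$. Evaluating it amounts to intersecting one ray with $\operatorname{bd}S$. The standard intersection cut is $\sum_j\psi(e_j)x_j\ge1$.

A *collection* is a finite set $D$ of nonzero vectors. Its system is

$$\alpha d\ge\psi(d),\qquad d\in D. \tag{1}$$

If $\psi(d)>0$, the inequality reads $\alpha p\ge1$ for the intersection point $p=d/\psi(d)$. If $\psi(d)=0$, it is the inequality of a ray that never leaves $S$. Following [15], we call $D$ *proper* if $\alpha x\ge1$ is valid for $P_I$ for every solution $\alpha$ of (1). Theorem 4 of [5] supplies a proper collection from the edges of $C$. The following criterion is essentially Lemmas 4 and 6 of [15].

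**Proposition 1.** *If $P_I\subseteq\operatorname{cone}D$, then $D$ is proper. The converse holds whenever (1) has a solution.*

*Proof.* If $x=\sum_d\omega_dd\in P_I$ with $\omega\ge0$, and $\alpha$ solves (1), then $\alpha x\ge\sum_d\omega_d\psi(d)\ge\psi(x)\ge1$.

If $x\in P_I\setminus\operatorname{cone}D$, there is a vector $\pi$ with $\pi x<0$ and $\pi d\ge0$ for all $d\in D$. For any solution $\alpha$ and large $t$, the vector $\alpha+t\pi$ is a solution that cuts off $x$. □

The *cap* of $\alpha x\ge1$ is $Q(\alpha):=\{x\in C:\alpha x\le1\}$. For a convex set $Q$ and $\rho\ge1$, put

$$Q^\rho:=\rho Q-(\rho-1)Q=\{y+\rho(z-y): y,z\in Q\}.$$

This set is convex and increases with $\rho$.

**Definition.** *The inequality $\alpha x\ge1$ has margin $\rho$ if $Q(\alpha)^\rho\subseteq\operatorname{int}S$.*

In particular, $\alpha x\ge1$ is valid for $C\setminus\operatorname{int}S$ if and only if $\lambda\alpha x\ge1$ has margin 1 for every $\lambda>1$.

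Put $N:=n+k+1$. The geometric part of our argument is the next theorem, proved in sections 3 and 4.

**Theorem 2.** *Let $Q$ be a nonempty polytope defined by at most $\ell+k+1$ inequalities in an affine space of dimension $\ell\le n$. For each of the following pairs $(\rho,M)$ there is a set $X$ of at most $M$ points with*

$$Q\subseteq\operatorname{conv}X\subseteq Q^\rho .$$

*(i) $\rho=k+1$ and $M=N$.*

*(ii) $\rho=1+k/\sqrt s$ and $M=\binom{N+s-1}{s}+1$, for any integer $s\ge1$.*

*(iii) $\rho=(1+\varepsilon)(k+1)/s$ and $M=c(k,\varepsilon)(N+1)^s$, for any integer $1\le s\le k+1$ and any $\varepsilon>0$, where*

$$c(k,\varepsilon):=\bigl(1+(1+2k/\varepsilon)^k+k(k+3)/2\bigr)^{2k+2}.$$

Our main result follows.

**Theorem 3.** *Let $\bar\alpha x\ge1$ have a bounded cap, and let $(\rho,M)$ be any pair in Theorem 2. There are a test set $X$ and a collection $D$, each with at most $M$ members and constructed without reference to $S$, with the following properties.*

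*(a) If $\psi<1$ on $X$, then $\bar\alpha x\ge1$ is valid for $P_I$, and so is $\alpha x\ge1$ for every solution $\alpha$ of (1). A solution with $\alpha_j\le\psi(e_j)$ for all $j$ dominates the standard intersection cut on $C$.*

*(b) If $\bar\alpha x\ge1$ has margin $\rho$, then $\psi<1$ on $X$, and $\bar\alpha$ is a solution of (1).*

*Proof.* The cap $Q:=Q(\bar\alpha)$ is defined by $n+k+1$ inequalities in dimension $n$. Its face $T:=\{x\in C:\bar\alpha x=1\}$, if nonempty, is defined by $n+k$ inequalities in dimension $n-1$. Let $X$ and $D$ be the sets given by Theorem 2 for $Q$ and $T$, respectively, with $D:=\emptyset$ if $T=\emptyset$. Every $d\in D$ satisfies $\bar\alpha d=1$.

(a) We have $Q\subseteq\operatorname{conv}X\subseteq\operatorname{int}S$, so each $x\in P_I$ satisfies $\bar\alpha x>1$. Since $0\in C$, the point $x/(\bar\alpha x)$ lies in $T\subseteq\operatorname{conv}D$. Hence $D$ is proper by Proposition 1. The dominance condition is that of [5], and it suffices because $C\subseteq\mathbb R^n_+$.

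(b) Both $X$ and $D$ lie in $Q^\rho\subseteq\operatorname{int}S$. In particular, $\psi(d)<1=\bar\alpha d$ for $d\in D$. □

The margin has a familiar interpretation when the asymmetry of $S$ about $v$ is bounded.

**Proposition 4.** *Suppose that $\psi(-x)\le\mu\psi(x)$ on $C$, where $\mu\ge0$, and let $\lambda>\rho+(\rho-1)\mu$. Every inequality $\alpha x\ge1$ valid for $C\setminus\operatorname{int}(S/\lambda)$ has margin $\rho$. If $b=0$ and $\alpha x\ge1$ is valid for $C\setminus\operatorname{int}S$, then $\lambda\alpha x\ge1$ has margin $\rho$.*

*Proof.* In the first case $\psi(tx)<1/\lambda$ for $x\in Q(\alpha)$ and $0<t<1$, so $\psi\le1/\lambda$ on the cap. For $y,z$ in the cap,

$$\psi(\rho z-(\rho-1)y)\le\frac{\rho+(\rho-1)\mu}{\lambda}<1.$$

If $b=0$, then $C$ is a cone, and scaling reduces the second statement to the first. □

For example, suppose that $S$ is symmetric about $v$ and that the activated hyperplanes pass through $v$. Then every generalized intersection cut with a bounded cap is recovered from $n+k+1$ points, up to any factor greater than $2k+1$.

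We end this section by removing the boundedness assumption, at the cost of at most $n+1$ rays. Let $Q$ be a nonempty pointed polyhedron in $\mathbb R^\ell$ defined by at most $\ell+k+1$ inequalities. Let $K$ be its recession cone and $L:=K-K$. Call an inequality *fixed* if its slack is constant along $L$.

A direction in the relative interior of $K$ strictly increases every other slack. Therefore $Q+L$ is defined by the fixed inequalities and has recession cone $L$. Since $Q$ is pointed, at least $\dim L$ inequalities are not fixed. Theorem 2 thus applies to the polytope $(Q+L)\cap L^\perp$ in $L^\perp$. Every pair in that theorem has $\rho>1$, so $(Q+L)^\rho=Q^\rho$. Taking a set $R$ of at most $n+1$ nonzero vectors with $\operatorname{cone}R=L$, we get

$$Q\subseteq\operatorname{conv}X+\operatorname{cone}R\subseteq Q^\rho .$$

Apply this to both the cap and $T$. Add to the test the requirement $\psi(r)=0$ for the rays obtained from the cap, and add to $D$ the rays obtained from $T$. The latter satisfy $\bar\alpha r=0$, and margin $\rho$ forces $\psi$ to vanish on all these rays. The proof of Theorem 3 then applies unchanged.

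## 3 Generating the points by a projection

A polytope with few facets is a section of a simplex by a subspace of small codimension. We project the simplex onto that subspace. The construction is a nonsymmetric relative of the theorem of Garling and Gordon [11], which bounds the norm of a suitable projection in terms of the codimension alone. It uses a Gale transform (see [12]), normalized by the following form of John's theorem [14].

Suppose that the unit ball is the ellipsoid of largest volume in the polytope $\{\theta\in\mathbb R^\kappa:\langle\gamma_j,\theta\rangle\le1\ \forall j\}$. Then there are numbers $\beta_j\ge0$ such that

$$\sum_j\beta_j\gamma_j=0,\qquad\sum_j\beta_j\gamma_j\gamma_j^{T}=I_\kappa. \tag{2}$$

At most $\kappa(\kappa+3)/2$ of them are positive, and $\|\gamma_j\|=1$ whenever $\beta_j>0$. All norms here are Euclidean.

**Lemma 5.** *Let $Q$ be a polytope of positive dimension with facet inequalities $\sigma_j\ge0$, $j=1,\dots,\nu$, where $\kappa:=\nu-\dim Q-1\le k$. Let $\Delta$ be the standard simplex in $\mathbb R^\nu$. There are weights $w_j>0$ and a $\kappa\times\nu$ matrix $\Gamma$, with columns $\gamma_j$ of norm at most 1, such that the map $\xi\mapsto(w_j\sigma_j(\xi))_j$ identifies $Q$ affinely with*

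$$\{x\in\Delta:\Gamma x=0\}.$$

*Under this identification there are a point $y\in Q$ with at most $k(k+3)/2$ nonzero coordinates, and a linear map $\Pi$ of $\mathbb R^\nu$, such that for all $x\in\Delta$ and all $j$,*

$$\Pi x\in\operatorname{aff}Q,\qquad |(\Pi x-x)_j|\le k\|\Gamma x\|\,y_j. \tag{3}$$

*Proof.* If $\kappa=0$, use barycentric coordinates, any vertex $y$, and the identity map. Assume $\kappa\ge1$, work in $\operatorname{aff}Q$, and consider

$$W:=\Bigl\{u\in\mathbb R^\nu_+:\sum_ju_j\sigma_j\equiv1\Bigr\}.$$

Since $Q$ is bounded, the linear parts of the $\sigma_j$ span the dual space and have a dependence with positive coefficients. The corresponding combination of the $\sigma_j$ is a positive constant. Hence $W$ contains a positive vector, the $\sigma_j$ span all affine functions, and $\dim W=\kappa$. Evaluating at a relative interior point of $Q$ shows that $W$ is bounded.

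Choose affine coordinates $\theta\in\mathbb R^\kappa$ on $\operatorname{aff}W$ in which the largest ellipsoid in $W$ is the unit ball. Its center $w$ is a positive vector. Define $\gamma_j$ by writing

$$u_j=w_j(1-\langle\gamma_j,\theta\rangle).$$

Then $W$ is given by the inequalities $\langle\gamma_j,\theta\rangle\le1$, so $\|\gamma_j\|\le1$.

Put $x_j:=w_j\sigma_j(\xi)$. The identity $\sum_ju_j\sigma_j\equiv1$ holds for every $\theta$, and so

$$\sum_jx_j=1,\qquad\Gamma x=0.$$

These $\kappa+1$ equations are independent, because $\operatorname{aff}W$ has dimension $\kappa$ and misses the origin. Their solution set thus has dimension $\dim Q$, and equals the image of $\operatorname{aff}Q$ under the injective map $\xi\mapsto x$. The points of $Q$ correspond to the nonnegative solutions.

Take $\beta$ as in (2). Traces give $\sum_j\beta_j=\kappa$, so $y:=\beta/\kappa\in Q$. Define

$$(\Pi x)_j:=x_j-\beta_j\langle\gamma_j,\Gamma x\rangle .$$

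By (2), this map preserves the sum of the coordinates and satisfies $\Gamma\Pi x=0$. The inequality in (3) follows from $\|\gamma_j\|\le1$ and $\beta_j\le ky_j$. □

By (3), $\Pi$ fixes $Q$ pointwise. Moreover, for $x\in\Delta$ and $t\ge k\|\Gamma x\|$,

$$\frac{\Pi x+ty}{1+t}\in Q,\quad\text{with support in }\operatorname{supp}x\cup\operatorname{supp}y. \tag{4}$$

Now let $Q$ be as in Theorem 2. At least $\ell-\dim Q$ of its defining inequalities are implicit equations. It therefore has at most $\dim Q+k+1\le N$ facets. The theorem is trivial for a single point, and affine maps commute with $Q\mapsto Q^\rho$. We may consequently assume that $Q$ has the form in Lemma 5.

*Proof of Theorem 2(i).* Put $g^j:=\Pi e_j$. By (4) with $t=k$, we have $g^j\in(k+1)Q-ky$. Every $x\in Q$ equals $\Pi x=\sum_jx_jg^j$. Take $X:=\{g^1,\dots,g^\nu\}$. □

For later use we record this in the original coordinates. For all $\xi\in Q$,

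$$\sum_jw_j\sigma_j(\xi)=1,\qquad \xi=\sum_jw_j\sigma_j(\xi)g^j,\qquad\text{where } g^j\in Q^{k+1}. \tag{5}$$

The next proof adds Maurey's sampling argument [16].

*Proof of Theorem 2(ii).* Let $u$ range over the $\binom{\nu+s-1}{s}$ averages of $s$ vertices of $\Delta$, with repetition allowed. Put

$$t_u:=k\|\Gamma u\|,\qquad z_u:=\frac{\Pi u+t_uy}{1+t_u}\in Q.$$

Let $X\subseteq Q^\rho$ consist of $y$ and the points $y+\rho(z_u-y)$.

Given $x\in Q$, draw $s$ vertices of $\Delta$ independently with probabilities $x_j$, and let $u$ be their average. Then $\mathbb Eu=x$. Since $\Gamma x=0$, we also have $\mathbb E\|\Gamma u\|^2\le1/s$. Therefore

$$x-y=\mathbb E[\Pi u-y]=\mathbb E[(1+t_u)(z_u-y)],\qquad \mathbb E[1+t_u]\le\rho .$$

This expresses $x$ as a convex combination of $X$, with any unused weight placed on $y$. □

## 4 Reaching the optimal margin

A vertex of $Q$ has at most $k+1$ nonzero coordinates. To improve the margin to about $(k+1)/s$, we keep $s$ of them and move the others to a set of representatives whose size does not depend on $n$. The projection $\Pi$ repairs the resulting error.

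*Proof of Theorem 2(iii).* Put $\delta:=\varepsilon/k$. Choose a maximal set $J_0$ of indices whose vectors $\gamma_j$ are pairwise more than $\delta$ apart. Comparing volumes of balls gives $|J_0|\le(1+2/\delta)^k$. Every index $j$ has a representative $j'\in J_0$ with $\|\gamma_j-\gamma_{j'}\|\le\delta$. Let $J:=J_0\cup\operatorname{supp}y$.

Let $V_i$ be the set of vertices of $Q$ with at most $i$ nonzero coordinates outside $J$. A vertex is determined by its support, which has at most $k+1$ elements. Hence

$$|V_i|\le(|J|+1)^{k+1}(N+1)^i .$$

Any point of $Q$ with at most $i$ nonzero coordinates outside $J$ belongs to $\operatorname{conv}V_i$, since it is a convex combination of vertices supported within its own support. In particular, $y\in\operatorname{conv}V_0$. Define

$$X:=\rho V_s-(\rho-1)V_0\subseteq Q^\rho .$$

Then $|X|\le M$ and $\operatorname{conv}X=\rho\operatorname{conv}V_s-(\rho-1)\operatorname{conv}V_0$. It remains to show that this set contains every vertex $x$ of $Q$.

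Write $x=\sum_{l=1}^{k+1}\omega_le_{j_l}$ as a convex combination, allowing zero weights. For $G\subseteq\{1,\dots,k+1\}$, let

$$x^G:=\sum_{l\in G}\omega_le_{j_l}+\sum_{l\notin G}\omega_le_{j_l'}\in\Delta .$$

We have $\|\Gamma x^G\|=\|\Gamma(x^G-x)\|\le\delta$. Thus (4) gives

$$z^G:=\frac{\Pi x^G+\varepsilon y}{1+\varepsilon}\in\operatorname{conv}V_{|G|}.$$

Let $\bar x$ and $\bar z$ be the averages of $x^G$ and $z^G$ over all sets of size $s$, and put $\rho_0:=(k+1)/s$. Each $l$ belongs to a fraction $1/\rho_0$ of these sets, so

$$x=\rho_0\bar x-(\rho_0-1)x^\emptyset .$$

Apply $\Pi$, and use $\Pi x=x$ and $\rho=(1+\varepsilon)\rho_0$. This gives

$$x=\rho\bar z-\bigl[(\rho_0-1)(1+\varepsilon)z^\emptyset+\varepsilon y\bigr].$$

The coefficients in brackets are nonnegative and sum to $\rho-1$. Since $\bar z\in\operatorname{conv}V_s$ and $z^\emptyset,y\in\operatorname{conv}V_0$, we conclude that $x\in\operatorname{conv}X$. □

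The constant $c(k,\varepsilon)$ is large, so this construction is a statement about growth in $n$ for fixed $k$. The bounds of section 3 have no such factor.

## 5 A convex program for generating cuts

Theorem 3 starts from a candidate inequality. Because the representation (5) is affine, we can also search for the points and the cut together.

For a matrix $U$ with columns $u^1,\dots,u^k\in\mathbb R^n$, define the affine function

$$\varphi_U(x):=\sum_{j=1}^n\psi(e_j+UA_j)\,x_j+\sum_{i=1}^k\psi(u^i)(b_i-a^ix)+\psi(-Ub).$$

Its coefficients require $n+k+1$ ray intersections. The choice $U=0$ gives the standard cut $\varphi_0(x)\ge1$. Other choices add multiples of the activated rows to the tableau, as Balas and Perregaard [6] do for splits. The device is also analogous to the affine decision rules of robust optimization [8]. Validity is immediate, and our contribution is the guarantee in (b) and (c).

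**Theorem 6.** *(a) For every $U$, the inequality $\varphi_U(x)\ge1$ is valid for $P_I$.*

*Suppose further that $C$ is full-dimensional and that $\bar\alpha x\ge1$ has a bounded cap.*

*(b) If $\bar\alpha x\ge0$ on $C$ and the cut has margin $2k+2$, then some $U$ satisfies $\varphi_U(x)\le(1+\bar\alpha x)/2$ on $C$.*

*(c) If $b=0$ and the cut has margin $k+1$, then some $U$ satisfies $\varphi_U(x)\le\bar\alpha x$ on $C$.*

*In both cases, $\varphi_U(x)\ge1$ dominates $\bar\alpha x\ge1$ on $C$.*

*Proof.* (a) Apply sublinearity to the identity

$$x=\sum_jx_j(e_j+UA_j)+\sum_i(b_i-a^ix)u^i-Ub .$$

It gives $\psi\le\varphi_U$ on $C$, while $\psi\ge1$ on $P_I$.

(b) Let $Q:=Q(\bar\alpha)$ and

$$B:=\{(x,t)\ge0: Ax\le tb,\ t+\bar\alpha x=2\}.$$

If $(x,t)\in B$, then $x/\max\{t,1\}\in C$, so $\bar\alpha x\ge0$. It follows that $t\le2$ and $x\in2Q$. Thus $B$ is a polytope. Since $C$ is full-dimensional, $B$ has dimension $n$ and linearly spans $\mathbb R^{n+1}$. Its facets are defined by some of the $n+k+1$ linear functions

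$$\sigma_0=t,\qquad\sigma_j=x_j,\qquad\sigma_{n+i}=tb_i-a^ix .$$

Apply (5) to $B$, using one function for each facet. Let $h^j$ be the $x$-component of $w_jg^j$, and put $w_j=0$ and $h^j=0$ for the unused functions. Since $0\in Q$, the $x$-component of each $g^j$ lies in

$$(2k+2)Q-2kQ\subseteq Q^{2k+2}\subseteq S.$$

Hence $\psi(h^j)\le w_j$. The identities

$$x=\sum_j\sigma_j(x,t)h^j,\qquad \frac{t+\bar\alpha x}{2}=\sum_jw_j\sigma_j(x,t)$$

hold on $B$, and therefore on $\mathbb R^{n+1}$. Set $u^i:=h^{n+i}$. Comparing coefficients in the first identity gives $h^j=e_j+UA_j$ for $1\le j\le n$, and $h^0=-Ub$. The second identity, at $t=1$, now gives the bound on $\varphi_U$.

(c) Here $C$ is a cone, and boundedness of the cap means that $\bar\alpha x>0$ on $C\setminus\{0\}$. Repeat the argument with $T=\{x\in C:\bar\alpha x=1\}$ in place of $B$, omitting $t$ and $\sigma_0$. This polytope has dimension $n-1$ and at most $n+k$ facets. Now $g^j\in T^{k+1}\subseteq S$ and $\sum_jw_j\sigma_j(x)=\bar\alpha x$, which proves the claim. □

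For $x^*\in C$, minimizing $\varphi_U(x^*)$ over $U$ is a convex program in $nk$ variables. Its infimum is less than 1 whenever $x^*$ violates the standard intersection cut or any cut covered by (b) or (c).

## 6 Lower bounds on the size of proper collections

The bounds in this section allow the collection to be tailored to the cut, and require only that it yield some inequality dominating that cut.

In both examples the coordinates are partitioned into blocks, and $t_i(x)$ is the sum of the coordinates in block $i$. A *transversal* is a 0-1 vector with exactly one 1 in each block.

**Theorem 7.** *Let $0\le s\le k$ be an integer, and let $1\le\rho<\tau$ with $s\tau<k+1$. Put $\delta:=1-s\tau/(k+1)$. For every $n\ge k+1$ there is an instance with $k$ activated hyperplanes, a bounded symmetric set $S$, and a cut of margin $\rho$ with a bounded cap, that has the following property. Every proper collection with a solution dominating this cut on $C$ has at least*

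$$\binom{k+1}{s+1}^{-1}\Bigl(\frac{\delta m}{\tau}\Bigr)^{s+1},\qquad m:=\Bigl\lfloor\frac n{k+1}\Bigr\rfloor, \tag{6}$$

*members. The same bound holds for every finite subset of $S$ whose convex hull contains the cap.*

*Proof.* Take blocks $B_0,\dots,B_k$ of at least $m$ coordinates each. Choose $\eta\ge0$ with $\rho(1+\eta)<\tau$, and set

$$P=C:=\{x\ge0:t_i(x)\le t_0(x)+\eta,\ i=1,\dots,k\}.$$

The only integer-constrained variable is the basic variable $\frac12+t_0(x)/(2\tau)$. Let

$$S:=\Bigl\{x:\sum_{j\in B_i}x_j^+\le\tau,\ \sum_{j\in B_i}x_j^-\le\tau,\ i=0,\dots,k\Bigr\},$$

where $x_j^+$ and $x_j^-$ are the positive and negative parts of $x_j$. We have $t_0\ge\tau$ on $P_I$ and $t_0<\tau$ on $\operatorname{int}S$. Every block sum is at most $1+\eta$ on the cap of $t_0(x)\ge1$. This cap is therefore bounded, and the cut has margin $\rho$. Each transversal $z$ lies in the cap, and $\tau z\in P_I$.

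Let $D$ be proper, with a solution $\alpha$ that dominates the cut. Then $\alpha z\le1$ for every transversal, since otherwise $z/(\alpha z)$ would contradict dominance. As $\psi(d)>0$ for $d\in D$, we may scale the members so that $\alpha d=1$. They then lie in $S$. By Proposition 1, each transversal is a nonnegative combination of $D$, with coefficients summing to $\alpha z\le1$.

Both assertions thus reduce to bounding a finite set $X\subseteq S$ such that $\operatorname{conv}(X\cup\{0\})$ contains every transversal. Say that $x\in X$ *serves* $z$ if $\langle z,x\rangle\ge k+1$. Since $\langle z,z\rangle=k+1$, every transversal is served.

If $x$ serves $z$, then at least $s+1$ coordinates of $x$ in the support of $z$ are at least $\delta$. Otherwise we would have

$$\langle z,x\rangle<s\tau+(k+1)\delta=k+1.$$

Each block contains at most $\tau/\delta$ coordinates of $x$ that large. A fixed $x$ therefore serves a uniformly random transversal with probability at most

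$$\binom{k+1}{s+1}\Bigl(\frac{\tau}{\delta m}\Bigr)^{s+1}.$$

These probabilities sum to at least 1 over $X$, which gives (6). □

Let $f(n,k,\rho)$ be the least integer such that, in every instance, each cut of margin $\rho$ with a bounded cap solves the system of a proper collection of at most that size.

**Corollary 8.** *Fix $k\ge1$ and $\rho\ge1$. If $(k+1)/\rho$ is not an integer, or if $\rho\in\{1,k+1\}$, then*

$$f(n,k,\rho)=\Theta\bigl(n^{\lceil (k+1)/\rho\rceil}\bigr).$$

*Proof.* Put $s:=\lceil(k+1)/\rho\rceil$. Theorem 7, with $s-1$ in place of $s$ and $\tau$ slightly greater than $\rho$, gives the lower bound.

If $(k+1)/\rho$ is not an integer, then $\rho>(k+1)/s$, and Theorem 3 with pair (iii) gives the upper bound. For $\rho=k+1$ use pair (i). For $\rho=1$, use the $O(n^{k+1})$ vertices of the cap and of $T$ as $X$ and $D$ in the proof of Theorem 3. □

At the remaining margins $\rho=(k+1)/s$, with $2\le s\le k$, our bounds are $\Omega(n^s)$ and $O(n^{s+1})$. We have not closed this gap.

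The points constructed in sections 3 and 4 may lie outside $C_1$, whereas partial activation [15, Algorithm 1] works with collections contained in $C_1$. This difference is essential.

**Theorem 9.** *For all $n\ge k\ge2$ and every $\rho\ge1$, there is an instance with $k$ activated hyperplanes and a cut of margin $\rho$ with a bounded cap, such that every proper collection $D\subseteq C_1$ with a solution dominating the cut on $C$ has at least $\lfloor n/k\rfloor^k$ members.*

*Proof.* Take $k$ blocks of at least $\lfloor n/k\rfloor$ coordinates each, and write $t_{k+1}:=t_1$. Choose $\tau>\rho$ and $0<\eta<1/(4k\rho)$. Set

$$P=C:=\{x\ge0:t_i(x)\le t_{i+1}(x)+\eta,\ i=1,\dots,k\},$$

$$S:=\{x:|t_1(x)|\le\tau,\ |t_i(x)-t_1(x)|\le\tfrac12,\ i=2,\dots,k\},$$

and require $\frac12+t_1(x)/(2\tau)$ to be an integer. Then $P_I\cap\operatorname{int}S=\emptyset$. On $C$ we have $|t_i-t_1|\le k\eta$, so the cap $Q$ of $t_1(x)\ge1$ is bounded. On $Q^\rho$ we have $|t_1|\le\rho$ and $|t_i-t_1|\le(2\rho-1)k\eta<\frac12$. Hence this cut has margin $\rho$.

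The function $\psi$ is positive on $C_1\setminus\{0\}$, and $\tau z\in P_I$ for every transversal $z$. As in the preceding theorem, we can scale $D$ so that $D\subseteq S$ and every transversal lies in $\operatorname{conv}(D\cup\{0\})$.

The members used to represent $z$ are nonnegative, so their supports lie in that of $z$. One of them has $t_1\ge1$. Being in $S$, it has $t_i\ge\frac12$ for every $i$, and therefore has exactly the support of $z$. Different transversals thus require different members of $D$. □

For $\rho\ge k+1$, Theorem 3 produces this cut from at most $n+k+1$ points. It does the same for the deeper cut $t_1(x)\ge\rho/(k+1)$, which has margin $k+1$. The standard intersection cut in this instance is $2\sum_jx_j\ge1$, and it leaves points of $C$ with $t_1=1/(2k)$. Since $\rho$ is arbitrary, there is no bound on the factor by which these $n+k+1$ points can improve on the standard cut, or on the lower bound for $t_1$ given by any cut from a proper collection of fewer than $\lfloor n/k\rfloor^k$ points in $C_1$.

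\*

For fixed $k$, the number of intersection points needed for a cut falls by a factor of order $n$ each time its margin passes one of the values $(k+1)/s$, $1\le s\le k$. The theorem of Balas and Margot lies at one end of this range, and a collection of $n+k+1$ points at the other. We do not know whether margin $O(k/s)$ can be reached with $(n+k)^{O(s)}$ points, without the factor $c(k,\varepsilon)$. The practical strength of the cuts of section 5 remains to be tested.

## References

[1] E. Balas, "Intersection Cuts – A New Type of Cutting Planes for Integer Programming." *Operations Research, 19*, 1971, 19-39.

[2] E. Balas, "Disjunctive Programming." *Annals of Discrete Mathematics, 5*, 1979, 3-51.

[3] E. Balas and A.M. Kazachkov, "V-Polyhedral Disjunctive Cuts." arXiv:2207.13619, 2022.

[4] E. Balas and T. Kis, "On the Relationship Between Standard Intersection Cuts, Lift-and-Project Cuts, and Generalized Intersection Cuts." *Mathematical Programming, 160*, 2016, 85-114.

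[5] E. Balas and F. Margot, "Generalized Intersection Cuts and a New Cut Generating Paradigm." *Mathematical Programming, 137*, 2013, 19-35.

[6] E. Balas and M. Perregaard, "A Precise Correspondence Between Lift-and-Project Cuts, Simple Disjunctive Cuts, and Mixed Integer Gomory Cuts for 0-1 Programming." *Mathematical Programming B, 94*, 2003, 221-245.

[7] A. Barvinok, "Thrifty Approximations of Convex Bodies by Polytopes." arXiv:1206.3993, 2012.

[8] A. Ben-Tal, A. Goryashko, E. Guslitzer and A. Nemirovski, "Adjustable Robust Solutions of Uncertain Linear Programs." *Mathematical Programming, 99*, 2004, 351-376.

[9] M. Conforti and A. Del Pia, "Disjunctive Programming and Relaxations of Polyhedra." *Mathematical Programming, 144*, 2014, 307-314.

[10] F. Eisenbrand, T. Rothvoss, M. Russo and R. Skorupinski, "Optimal Zonotope Containment via Adaptive Gaussian Sampling." arXiv:2605.04183, 2026.

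[11] D.J.H. Garling and Y. Gordon, "Relations Between Some Constants Associated with Finite Dimensional Banach Spaces." *Israel Journal of Mathematics, 9*, 1971, 346-361.

[12] B. Grünbaum, *Convex Polytopes.* Interscience Publishers, 1967.

[13] H. Huang and M. Rudelson, "Hardness of Approximation of Centered Convex Bodies by Polytopes." arXiv:2602.23034, 2026.

[14] F. John, "Extremum Problems with Inequalities as Subsidiary Conditions." *Studies and Essays Presented to R. Courant on his 60th Birthday*, Interscience Publishers, 1948, 187-204.

[15] A.M. Kazachkov, S. Nadarajah, E. Balas and F. Margot, "Partial Hyperplane Activation for Generalized Intersection Cuts." *Mathematical Programming Computation, 12*, 2020, 69-107. Statement numbers refer to arXiv:1703.02221.

[16] G. Pisier, "Remarques sur un résultat non publié de B. Maurey." *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980-1981.
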